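# HOW MANY WAVELET COEFFICIENTS CAN THE NEAREST NEIGHBOR RULE AFFORD?

Claude

*Autonomous unpublished manuscript*

A random curve is expanded on an orthonormal basis and classified by the $k$-nearest neighbor rule applied to its first $d$ coefficients. With $n$ training curves, let $k$, $d$ and $n/k$ tend to infinity together. We give a necessary and sufficient condition for the rule to be consistent whatever the conditional law of the label. It covers Gaussian curves with injective covariance, and curves whose coefficients are independent rescaled copies of a variable with a bounded density and six moments. When the scales decay polynomially, such consistency always requires $d(k/n)^{4/d}=O(1)$, so that at most $(4+o(1))\log(n/k)/\log\log(n/k)$ coefficients can be kept. Under the same decay, this condition is also sufficient in the Gaussian case, and the exact condition has exponent $3/d$ for Laplace coefficients and $1/d$ for uniform ones. When the condition fails, there are noiseless labels for which the probability of error is arbitrarily close to one along a subsequence.

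*AMS 2000 subject classifications:* Primary 62H30; secondary 62G20, 60G30.

*Keywords and phrases:* classification, functional data analysis, wavelets, nearest neighbors, curse of dimensionality, hubness, Kakutani dichotomy.

## 1. Introduction.

### 1.1. *Filtering and nearest neighbors.*

A standard way of classifying a curve is to keep $d$ of its coefficients and hand them to a finite-dimensional rule. Biau, Bunea, and Wegkamp [4] do this with Fourier coefficients and the $k$-nearest neighbor ($k$-NN) rule. Berlinet, Biau, and Rouvière [3] use wavelet coefficients ranked by energy, and select $d$ on a validation sample. Their consistency theorem is an iterated limit, in which the sample size tends to infinity first and the resolution afterwards. For nearest neighbors, the inner limit rests on Stone's theorem [18], which concerns a fixed dimension.

Filtering is meant to escape the curse of dimensionality, but an iterated limit does not say where the curse begins. This paper asks how fast $d$ may grow with $n$ before Stone's theorem breaks down.

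Both ends of the range have been studied. In fixed dimension, $k\to\infty$ and $k/n\to0$ suffice. Without filtering, local averaging rules can be inconsistent: see Abraham, Biau, and Cadre [1], Cérou and Guyader [5], and Györfi, Pestov, Walk, and Weiss [10]. The underlying density theorem fails for some Gaussian measures (Preiss [16]) and holds for others (Tišer [19]), and a spectral condition is given in the recent preprint [20]. Newman, Rinott, and Tversky [13] found that nearest neighbor relations behave differently according to whether $n$ or $d$ tends to infinity first. In the second case a few points are the neighbors of almost all others, an effect now called hubness (Radovanović, Nanopoulos, and Ivanović [17]). Pestov [14] discusses the $k$-NN rule in high dimension, and Gadat, Gerchinovitz, and Marteau [9] prove a logarithmic lower bound for a truncated $k$-NN rule in a Gaussian model. We know of no necessary and sufficient condition for consistency when $d$ grows with $n$, even for standard Gaussian vectors or for the unit cube.

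Under the two models of Subsection 1.2, we obtain three results.

- First, a single quantity $H$, a sum of $d$ one-dimensional $\chi^2$ divergences, decides the matter. The rule is consistent for all labels if and only if $H$ stays bounded.
- Second, when the scales of the coefficients decay polynomially, or are all equal, this requires $d(k/n)^{4/d}=O(1)$, whatever the density of the coefficients.
- Finally, under the same decay, the exact condition is $d(k/n)^{\kappa/d}=O(1)$, with $\kappa=4$ for Gaussian curves and $\kappa=1$ for uniform coefficients. For densities proportional to $\exp(-|x|^\beta)$, with $0<\beta<2$ and $\beta\ne3/2$, one has $\kappa=\min(1+2\beta,4)$.

Here $d$ and $k$ are chosen without looking at the labels, so nothing below contradicts the consistency of the validated rules of [3, 4]. Subsection 1.2 fixes the setting. Section 2 states and proves the criterion. Section 3 applies it to diffusions in the Haar basis, to the energy ranking of [3], and to the problem of learning a ball.

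### 1.2. *Setting and tools.*

We identify an observation with its sequence of coefficients $X=(\zeta_1,\zeta_2,\ldots)$ on an orthonormal basis of $L_2([0,1])$. We denote its law by $\mu$ and write $X^{(d)}=(\zeta_1,\ldots,\zeta_d)$. Throughout, one of the following models is in force.

**Model A.** We have $\zeta_j=m_j+\sigma_j\xi_j$, where $(\sigma_j)$ is a bounded positive sequence. The $\xi_j$ are i.i.d., with a bounded density $f$, mean $0$, variance $1$ and a finite sixth moment. Square summability is not required, so that standardized coefficients ($\sigma_j=1$) are included.

**Model B.** The curve $X$ is Gaussian in $L_2([0,1])$ with injective covariance operator, and the basis is arbitrary. Here $f$ is the standard normal density, and $\sigma_1^2\ge\cdots\ge\sigma_d^2$ are the eigenvalues of the covariance matrix of $X^{(d)}$. They depend on $d$.

In both models, up to an isometry of $\mathbb R^d$, the vector $X^{(d)}$ has the law $\mu_d$ of $(\sigma_1\xi_1,\ldots,\sigma_d\xi_d)$, with $\xi_j$ i.i.d. of density $f$.

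Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y\in\{0,1\}$. The rule takes a majority vote among the $k$ observations for which $\|X_i^{(d)}-X^{(d)}\|$ is smallest. Let $L_n$ be its probability of error, and let $L^*$ be the Bayes probability of error based on the whole of $X$. The rule is *consistent* if $\mathbf EL_n\to L^*$. We call it *$\mu$-consistent* if it is consistent for every pair $(X,Y)$ with $X\sim\mu$.

Let $X'$ be one of the $k$ neighbors of $X$, picked uniformly at random, and let $\eta(x)=\mathbf P\{Y=1|X=x\}$. The usual plug-in bound (Devroye, Györfi, and Lugosi [7], Theorem 2.2) gives
$$\mathbf EL_n-L^*\le k^{-1/2}+2\,\mathbf E|\eta(X')-\eta(X)|.\tag{1.1}$$

For $0<p<1$, let $B(x,p)$ be the set of $y$ such that $y^{(d)}$ lies in the smallest closed ball centered at $x^{(d)}$ of $\mu$-probability $p$. Put
$$A_pg(x)=\frac1p\int_{B(x,p)}g\,\mathrm d\mu.$$
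If the observations have a law $\nu\ll\mu$, then for $B=B(x,p)$ and $0\le g\le1$,
$$\mathbf E\{g(X')|X=x\}\le\frac{k}{n\nu(B)}+\frac nk\int_Bg\,\mathrm d\nu.\tag{1.2}$$
Indeed, $X'\notin B$ only if $B$ contains fewer than $k$ observations. The first term bounds the probability of this event, by Markov's inequality for the $k$-th of $n$ uniform order statistics. The second term is the mean of $k^{-1}\sum_ig(X_i)\mathbf 1_{[X_i\in B]}$.

We use three inequalities for a sum $V$ of finitely many independent variables $V_j$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem states that
$$\sup_t\Big|\mathbf P\{V\le t\}-\Phi\Big(\frac{t-\mathbf EV}{\sqrt{\operatorname{Var}V}}\Big)\Big|\le C\,\frac{\sum_j\mathbf E|V_j-\mathbf EV_j|^3}{(\operatorname{Var}V)^{3/2}}.\tag{1.3}$$
Esseen's concentration inequality [8] states that, with $V_j'$ an independent copy of $V_j$,
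$$\sup_t\mathbf P\{t\le V\le t+1\}\le C\Big(\sum_j\mathbf E\min\big(1,(V_j-V_j')^2\big)\Big)^{-1/2}.\tag{1.4}$$
Both constants are absolute. If $0\le V_j\le1$, Chebyshev's inequality gives
$$\mathbf P\{V\le\mathbf EV/2\}\le4/\mathbf EV.\tag{1.5}$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $f$ and may change from line to line.

## 2. The dimension threshold.

### 2.1. *The criterion.*

Let $K$ be the standard normal density, $K_h=h^{-1}K(\cdot/h)$ and $f_h=K_h*f$. Draw a number $x$ from $f$, and then a "neighbor" $y$ from $f$ reweighted by $K_h(x-\cdot)$. The pair has law
$$\pi_h(\mathrm dx,\mathrm dy)=\frac{K_h(x-y)}{f_h(x)}f(x)f(y)\,\mathrm dx\,\mathrm dy.$$
The neighbor has density $\rho_hf$, where $\rho_h=K_h*(f/f_h)$. Define
$$I(h)=\int\log\frac{K_h(x-y)}{f_h(x)}\,\mathrm d\pi_h,\qquad\chi(h)=\int(\rho_h-1)^2f.$$
One may read $I(h)$ as the information spent in matching one coefficient to precision $h$, and $\chi(h)$ as the distortion that this causes in the law of the neighbor.

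By Lemma 2.1 below, $I$ decreases continuously and strictly from $\infty$ to $0$. For $\ell>0$ we may therefore define $r>0$ and $H=H(d,\ell)$ by
$$\sum_{j=1}^dI(r/\sigma_j)=\ell,\qquad H(d,\ell)=\sum_{j=1}^d\chi(r/\sigma_j).\tag{2.1}$$

Stone's lemma bounds $\mathbf Eg(X')$ by $\mathbf Eg(X)$ times a constant that is exponential in $d$. Our first theorem replaces $d$ by $H$ and provides a converse.

**THEOREM 2.1.** *Let $X\sim\mu$ follow Model A or B. For each $\varepsilon\in(0,1)$ there is a constant $M$, depending only on $\varepsilon$ and $f$, such that the following holds for all $d,n,k$ and all $\ell\ge M$ with $|\ell-\log(n/k)|\le1$.*

(a) *For every measurable $g$ with $0\le g\le1$,*
$$\mathbf Eg(X')\le\varepsilon+M\big(e^{H}\,\mathbf Eg(X)\big)^{1/4}.$$

(b) *There is a measurable set $E(d,\ell)$, not depending on $n$, $k$ or $\varepsilon$, such that*
$$\mathbf P\{X\in E(d,\ell)\}\le e^{-cH}\quad\text{and}\quad\mathbf P\{X'\notin E(d,\ell)\}\le\varepsilon+Me^{-cH}.$$

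Thus, when $H$ is large, almost all neighbors come from a set of almost no mass. This leads to the main result.

**THEOREM 2.2.** *Let $\mu$ follow Model A or B. Let $d_n\to\infty$, $k_n\to\infty$ and $\ell_n=\log(n/k_n)\to\infty$ be deterministic sequences. The following are equivalent.*

(i) $\limsup_nH(d_n,\ell_n)<\infty$.

(ii) *The rule is $\mu$-consistent.*

(iii) *The rule is consistent for every pair $(X,Y)$ such that the law of $X$ has a density with respect to $\mu$ that belongs to $L_4(\mu)$.*

*If these conditions fail, then for each $\varepsilon>0$ there is a set $E$ such that, for $X\sim\mu$ and $Y=\mathbf 1_{[X\in E]}$,*
$$L^*=0\quad\text{and}\quad\limsup_n\mathbf EL_n\ge1-\varepsilon.\tag{2.2}$$

The proofs compare the law of a neighbor with a product measure, to which the argument of Kakutani's dichotomy [11] applies. Gaussian-weighted averages are also used, for a fixed Gaussian measure, in [20]. The difficulty here is that the $k$-NN rule uses a ball of one prescribed mass, and a pointwise comparison with the weighted average loses a factor of up to $\sqrt d$. Lemma 2.3 recovers this factor by averaging over the center of the ball.

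### 2.2. *One coefficient.*

Put
$$u(x,y)=\frac{(x-y)^2}{2h^2},\qquad S_h(x)=\int e^{-u(x,y)}f(y)\,\mathrm dy=\sqrt{2\pi}\,hf_h(x),$$
and $w(x,y)=u(x,y)+\log S_h(x)$. Then $\pi_h$ has density $e^{-w}$ with respect to $f\otimes f$, and $I(h)=-\int w\,\mathrm d\pi_h$. Let $a_h=\min(1,h^{-2})$.

**LEMMA 2.1.** *Let $(x,y)\sim\pi_h$. For all $h>0$:*

(i) $\rho_h\le C$.

(ii) $\mathbf Eu^3\le Ca_h^3$ *and* $\operatorname{Var}w\le Ca_h^2$.

(iii) *$I$ is continuous and strictly decreasing, $I(h)\le Ch^{-4}$, and $|I(h)-\log_+(1/h)|\le C$.*

(iv) *Let $y'$ be a conditionally independent copy of $y$ given $x$, and $x'$ a conditionally independent copy of $x$ given $y$. Then*
$$\mathbf E\min\Big(1,\frac{(u(x,y)-u(x,y'))^2}{a_h^2}\Big)\ge c,\qquad\mathbf E\min\Big(1,\frac{(w(x,y)-w(x',y))^2}{a_h^2}\Big)\ge c.$$

**Proof** (i) We use the covering argument of [7], Chapter 10. Cut the line into cells $J$ of length $h$. For $x\in J$ we have $S_h(x)\ge e^{-1/2}\int_Jf$. Hence, for every $y$,
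$$\int\frac{e^{-u(x,y)/2}}{S_h(x)}f(x)\,\mathrm dx\le e^{1/2}\sum_J\sup_{x\in J}e^{-u(x,y)/2}\le C.$$
This gives both $\rho_h\le C$ and $\mathbf Ee^{u/2}\le C$.

(ii) For $t,\delta\in(0,1]$,
$$\mathbf P\Big\{\int_{x-t}^{x+t}f\le\delta t\Big\}\le5\delta^{2/3}.\tag{2.3}$$
Indeed, on this event either $|x|>\delta^{-1/3}$, or $x$ lies in one of at most $4\delta^{-1/3}/t$ cells of length $t$ and mass at most $\delta t$.

Let $h\le1$. Since $K(1)h^{-1}\int_{x-h}^{x+h}f\le f_h(x)\le\|f\|_\infty$, inequality (2.3) yields $\mathbf E\log^2f_h(x)\le C$. Together with $\mathbf Ee^{u/2}\le C$, this proves (ii), and also $|I(h)-\log(1/h)|\le C$.

Let $h>1$. Given $x$, reweighting by $e^{-u}$ can only decrease the mean of an increasing function of $u$. So $\mathbf Eu^3\le\iint u^3f\otimes f\le Ch^{-6}$. Jensen's inequality gives
$$0\le-\log S_h(x)\le\frac{x^2+1}{2h^2},\tag{2.4}$$
and (ii) follows.

(iii) Let $\Lambda_x(t)=\log\int e^{-t(x-y)^2/2}f(y)\,\mathrm dy$. Since $t\Lambda_x'(t)-\Lambda_x(t)$ has derivative $t\Lambda_x''(t)$,
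$$I(h)=\int_0^{h^{-2}}t\,\mathbf E\Lambda_x''(t)\,\mathrm dt.$$
Now $\Lambda_x''(t)$ is the variance of $(x-y)^2/2$ under the reweighted law. It is positive and at most $\int(x-y)^4f(y)\,\mathrm dy$. This proves the remaining assertions of (iii).

(iv) Write the two expectations as integrals with respect to $f\otimes f\otimes f$. The respective weights are
$$e^{-w(x,y)-w(x,y')}\quad\text{and}\quad e^{-w(x,y)-w(x',y)}/\rho_h(y).$$
By (i) we may drop $\rho_h$. The function $u(x,\cdot)$ is analytic and nonconstant. So is $w(\cdot,y)$ for all $y$ but at most one, since $w(\cdot,y_1)-w(\cdot,y_2)$ is affine and nonconstant when $y_1\neq y_2$. Both integrals are therefore positive. By Fatou's lemma they are lower semicontinuous in $h$, so it remains to consider $h\to\infty$ and $h\to0$.

As $h\to\infty$, the weights tend to $1$, $h^2u=(x-y)^2/2$, and
$$h^2w(x,y)\to(y^2-1)/2-xy.\tag{2.5}$$
Fatou's lemma gives positive lower limits.

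As $h\to0$, substitute $(y,y')=(x+hz,x+hz')$ in the first integral and $(x,x')=(y+hz,y+hz')$ in the second. By continuity of translations in $L_1$, every sequence $h\to0$ has a subsequence along which $f(t+hz)$, $f_h(t+hz)$ and $f_h(t)$ tend to $f(t)$ for almost every $(t,z)$. By Fatou's lemma, both lower limits are at least
$$\iint\min\big(1,(z^2-z'^2)^2/4\big)K(z)K(z')\,\mathrm dz\,\mathrm dz'>0.\qquad\blacksquare$$

The next lemma is the source of the exponent $4$. It rests on the fact that a neighbor lies, on average, at a point of higher density than the query. No smoothness of $f$ is needed.

**LEMMA 2.2.** *For all $h>0$, we have $\chi(h)\ge c\min(h^4,h^{-4})$. If $f$ has bounded variation, then $\chi(h)\le Ch$.*

**Proof** Since $\rho_h\le C$ and $\rho_h-1=K_h*(f/f_h-1)$,
$$\chi(h)\le C\int|\rho_h-1|f\le C\int|f/f_h-1|f_h=C\|f-f_h\|_1.$$
This proves the second assertion.

For large $h$, use $\rho_h(y)-1\ge-\int w(x,y)f(x)\,\mathrm dx$. By (2.4), (2.5) and dominated convergence,
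$$\liminf_{h\to\infty}h^2(\rho_h(y)-1)\ge(1-y^2)/2.$$
As $f$ has variance $1$, it charges $(-1,1)$. Fatou's lemma gives $\liminf_{h\to\infty}h^4\chi(h)>0$.

For the other values of $h$, symmetrization in $x$ and $y$ gives
$$\int(\rho_h-1)f_hf=\int\big(f_h(y)-f_h(x)\big)\,\mathrm d\pi_h=\frac12\iint\frac{(f_h(x)-f_h(y))^2}{f_h(x)f_h(y)}K_h(x-y)f(x)f(y)\,\mathrm dx\,\mathrm dy.$$
Hence $2\|f\|_\infty^3\sqrt{\chi(h)}\ge\mathcal E(h)$, where
$$\mathcal E(h)=\iint(f_h(x)-f_h(y))^2K_h(x-y)f(x)f(y)\,\mathrm dx\,\mathrm dy.$$
The function $\mathcal E$ is continuous. It is positive because $f_h$ is analytic and nonconstant. It thus suffices to rule out that $\mathcal E(h)=o(h^2)$ along a sequence $h\to0$.

Suppose that this happens, and put $b=1/16$. We claim that along the sequence, uniformly over all $x$ with $f_h(x)\ge b$,
$$\frac1h\int_x^{x+h}f\ge b-o(1)\quad\text{and}\quad\sup_{|t-x|\le h}|f_h(t)-f_h(x)|=o(1).\tag{2.6}$$
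Take any points $x_h$ with $f_h(x_h)\ge b$, and let $g_h(z)=f(x_h+hz)$. Any subsequence has a further subsequence along which $g_h\to g$ weak-$*$ in $L_\infty$. Then $f_h(x_h+h\,\cdot)=K*g_h$ tends to $K*g$ locally uniformly. Moreover,
$$\iint\big(K*g_h(z)-K*g_h(z')\big)^2K(z-z')g_h(z)g_h(z')\,\mathrm dz\,\mathrm dz'=\mathcal E(h)/h\to0.$$
Passing to the limit on compact squares, we see that $K*g$ is almost everywhere constant on $\{g>0\}$. This set has positive measure, since $K*g(0)\ge b$. Being analytic, $K*g$ is constant on $\mathbb R$. As the Fourier transform of $K$ has no zero, $g$ equals the same constant almost everywhere. This proves (2.6).

The density $f_h$ gives mass at least $1/2$ to $[-2,2]$, so $f_h(x_0)\ge2b$ for some $x_0$. Let $x_i=x_0+ih$, and let $m$ be the first index with $f_h(x_{m+1})<b$. For small $h$, by (2.6), each cell $J_i=[x_i,x_{i+1})$ with $0\le i\le m$ has mass at least $bh/2$. In particular $m\le2/(bh)$. Let $F_i$ be the mean of $f_h$ on $J_i$ with respect to $f$. By (2.6) again, $F_0-F_m\ge b-o(1)$. Keeping only the rectangles $J_i\times J_{i+1}$ in $\mathcal E(h)$ and using Jensen's inequality, we get
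$$\mathcal E(h)\ge\frac{K(2)}h\Big(\frac{bh}2\Big)^2\sum_{i<m}(F_i-F_{i+1})^2\ge\frac{ch}m(F_0-F_m)^2\ge ch^2.$$
This is a contradiction. ■

Lemmas 2.1(iii) and 2.2 show that, for each $h_0>0$,
$$\chi(h)\ge c(h_0)I(h)\quad\text{for all }h\ge h_0.\tag{2.7}$$

### 2.3. *From balls to product measures.*

Fix $d$ and $\ell$, let $r$ be given by (2.1), and put $h_j=r/\sigma_j$. For $x,y\in\mathbb R^d$, let $U_j$ and $W_j$ be the values of $u$ and $w$ at $(x_j/\sigma_j,y_j/\sigma_j)$ with $h=h_j$. Define
$$W=\sum_jW_j,\qquad\mathrm d\Pi=e^{-W}\mathrm d(\mu_d\otimes\mu_d),\qquad N=1+\sum_ja_{h_j}^2.$$
Under $\Pi$, the pairs $(x_j,y_j)$ are independent and $x\sim\mu_d$. The variable $W$ has mean $-\ell$ and variance at most $CN$. Since $\sum_jU_j=\|x-y\|^2/(2r^2)$, the nonempty sets $\{y:W\le v\}$ are closed balls centered at $x$.

Let $\Gamma_p$ be the law of $(x,y)$ when $x\sim\mu_d$ and $y$ is drawn from $\mu_d$ conditioned on the ball of mass $p$ around $x$.

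**LEMMA 2.3.** *Let $\varepsilon\in(0,1)$ and $b\ge0$. There is a constant $M$, depending only on $\varepsilon$, $b$ and $f$, with the following property. If $\ell\ge M$ and $|\log(1/p)-\ell|\le b$, then there is a set $\mathcal G$ with $\mu_d(\mathcal G)\ge1-\varepsilon$ such that*
$$\mathbf 1_{[x\in\mathcal G]}\,\mathrm d\Gamma_p\le M\sqrt N\,\mathrm d\Pi.\tag{2.8}$$
*Moreover, for every $g\ge0$ that depends only on $y$ and on at most one coordinate of $x$,*
$$\int\mathbf 1_{[x\in\mathcal G]}\,g\,\mathrm d\Gamma_p\le M\Big(\int g^2\,\mathrm d\Pi\Big)^{1/2}.\tag{2.9}$$

The first part of the proof is a tilting estimate of Bahadur–Rao type [2], familiar for balls with random centers in source coding (Dembo and Kontoyiannis [6]). The slicing in the last part is in the spirit of Polyanskiy, Poor, and Verdú [15].

**Proof** Probabilities and expectations are taken under $\Pi$. We first find $\mathcal G$ and a constant $D=D(\varepsilon,b,f)$ such that
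$$\mu_d\{y:W\le v\}\ge p\quad\text{for all }x\in\mathcal G,\quad\text{where }v=\log p+\tfrac12\log N+D.\tag{2.10}$$
We distinguish two cases according to a constant $N_0=N_0(\varepsilon,b,f)$, which is fixed in the first one.

**First, let $N\ge N_0$.** By Lemma 2.1(ii) and Markov's inequality, outside a set of $x$ of measure $\varepsilon/2$,
$$\mathbf E\{(W+\ell)^2|x\}\le C_1N,\qquad\sum_j\mathbf E\big\{|U_j-\mathbf E\{U_j|x\}|^3\,\big|\,x\big\}\le C_1N,$$
with $C_1=C_1(\varepsilon,f)$. Next, if $U_j'$ is a conditionally independent copy of $U_j$ given $x_j$,
$$2\operatorname{Var}(W|x)\ge\sum_j\mathbf E\big\{\min\big(a_{h_j}^2,(U_j-U_j')^2\big)\,\big|\,x_j\big\}.$$
The terms of this sum are independent and lie in $[0,1]$. By Lemma 2.1(iv), its mean is at least $c(N-1)$. So by (1.5), if $N_0$ is large, $\operatorname{Var}(W|x)\ge cN$ outside another set of measure $\varepsilon/2$. Let $\mathcal G$ be the complement of these two sets.

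For $x\in\mathcal G$, the normal density with the conditional mean and variance of $W$ is at least $c_2/\sqrt N$ on $[-\ell-\sqrt N,-\ell+\sqrt N]$. The error in (1.3) is at most $C_2/\sqrt N$. Here $c_2$ and $C_2$ depend only on $\varepsilon$ and $f$. Take $D=(2C_2+1)/c_2$, and enlarge $N_0$ so that $b+\frac12\log N+D\le\sqrt N$ for all $N\ge N_0$. Then $\mathbf P\{v-D<W\le v|x\}\ge N^{-1/2}$, and
$$\mu_d\{y:W\le v\}=\mathbf E\{e^W\mathbf 1_{[W\le v]}|x\}\ge e^{v-D}N^{-1/2}=p.$$

**Second, let $N<N_0$.** Number the coordinates so that $h_1$ is the smallest of the $h_j$. Put $\tilde W=W-W_1$ and $\tilde\ell=\ell-I(h_1)$. Since $\operatorname{Var}\tilde W\le CN_0$, there is $T=T(\varepsilon,b,f)$ such that $\mathbf P\{|\tilde W+\tilde\ell|\le T|x\}\ge1/2$ outside a set of $x$ of measure $\varepsilon/2$. For such $x$, the set of $(y_2,\ldots,y_d)$ with $\tilde W\le T-\tilde\ell$ has mass at least $e^{-T-\tilde\ell}/2$ under the corresponding marginal of $\mu_d$.

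Choose $\delta$ with $5\delta^{2/3}=\varepsilon/2$. Let $L\ge1$, and suppose for the moment that $Lh_1\le1$. By (2.3) and Lemma 2.1(iii), outside another set of $x$ of measure $\varepsilon/2$, the interval $\{y_1:|y_1-x_1|\le Lr\}$ has mass at least
$$\delta Lh_1\ge c\,\delta Le^{-I(h_1)}.$$
On this interval, $W_1\le L^2/2+C-I(h_1)$. The product of the two sets therefore has mass at least $c\,\delta Le^{-T-\ell}$, and on it $W\le L^2/2+C+T-\ell$.

Fix $L=L(\varepsilon,b,f)$ so that $c\,\delta Le^{-T}\ge e^b$. Then (2.10) holds with $D=L^2/2+C+T+b$. Finally, if $Lh_1>1$, Lemma 2.1(iii) gives $\ell\le CL^4N_0$, which is excluded by taking $M$ large.

This proves (2.10) in both cases. For $x\in\mathcal G$, the ball of mass $p$ is thus contained in $\{W\le v\}$, so that
$$\mathbf 1_{[x\in\mathcal G]}\,\mathrm d\Gamma_p\le p^{-1}e^W\mathbf 1_{[W\le v]}\,\mathrm d\Pi.\tag{2.11}$$
Inequality (2.8) follows.

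**Third, we average over the center.** Suppose that $g$ depends on $(y,x_i)$, and let
$$Q=\sup_t\mathbf P\{t\le W\le t+1\,|\,y,x_i\}.$$
Cutting $(-\infty,v]$ into unit intervals gives $\mathbf E\{e^W\mathbf 1_{[W\le v]}|y,x_i\}\le2e^vQ$. By (2.11), the left side of (2.9) is at most
$$2e^D\sqrt N\,\mathbf E\{gQ\}\le2e^D(\mathbf Eg^2)^{1/2}(N\,\mathbf EQ^2)^{1/2}.$$
It remains to show that $\mathbf EQ^2\le C/N$. With $W_j'$ a conditionally independent copy of $W_j$ given $y_j$, put
$$V=\sum_j\mathbf E\big\{\min\big(1,(W_j-W_j')^2\big)\,\big|\,y_j\big\}.$$
Given $(y,x_i)$, the $W_j$ with $j\ne i$ are independent, and removing the $i$-th term lowers $V$ by at most $1$. So (1.4) and $Q\le1$ give $Q^2\le C/(1+V)$. Now $V$ is a sum of independent variables in $[0,1]$, and $\mathbf EV\ge c(N-1)$ by Lemma 2.1(iv). By (1.5),
$$\mathbf E\frac1{1+V}\le\min\Big(1,\frac6{\mathbf EV}\Big)\le\frac CN.\qquad\blacksquare$$

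**Proof of Theorem 2.1** Under $\Pi$, the vector $y$ has density $R(y)=\prod_j\rho_{h_j}(y_j/\sigma_j)$ with respect to $\mu_d$. We have
$$\int R^2\,\mathrm d\mu_d=\prod_j(1+\chi(h_j))\le e^H.$$
Let $g\ge0$ be a function of the whole sequence of coefficients. Apply (2.9) to its conditional expectation given the first $d$ of them, and then use the Cauchy–Schwarz inequality. Regarding $\mathcal G$ as a cylinder set, we get
$$\int_{\mathcal G}A_pg\,\mathrm d\mu\le Me^{H/4}\|g\|_{L_4(\mu)}.\tag{2.12}$$
Take $p=k/(\varepsilon n)$ and $b=1+\log(1/\varepsilon)$. For $0\le g\le1$, inequality (1.2) gives
$$\mathbf Eg(X')\le2\varepsilon+\varepsilon^{-1}\int_{\mathcal G}A_pg\,\mathrm d\mu.\tag{2.13}$$
After renaming $\varepsilon$ and $M$, this proves (a).

Since $\rho_h\le C$, we have $\int\sqrt{\rho_h}\,f=1-\frac12\int(\sqrt{\rho_h}-1)^2f\le1-c\chi(h)$. Hence $\int\sqrt R\,\mathrm d\mu_d\le e^{-cH}$. Let $E(d,\ell)$ be the cylinder set defined by $R>1$. Both $\mu_d\{R>1\}$ and $\Pi\{R(y)\le1\}$ are at most $\int\sqrt R\,\mathrm d\mu_d$. Statement (b) follows from (2.13) and (2.9), applied to $g=\mathbf 1_{[R\le1]}$. ■

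**Proof of Theorem 2.2** Write $H_n=H(d_n,\ell_n)$. Clearly (iii) implies (ii).

Suppose that (i) fails. Choose a subsequence with $\sum_ie^{-cH_{n_i}}\le\varepsilon$. Let $E$ be the union of the sets $E(d_{n_i},\ell_{n_i})$, and let $Y=\mathbf 1_{[X\in E]}$. The rule can decide $0$ only if at least half of the neighbors lie outside $E$. This has probability at most $2\mathbf P\{X'\notin E\}$, which tends to $0$ along the subsequence by Theorem 2.1(b). Hence $\mathbf EL_{n_i}\to\mathbf P\{Y=0\}\ge1-\varepsilon$. This proves (2.2), and shows that (ii) implies (i).

Suppose now that (i) holds. Fix $T>0$ and put $p=Tk_n/n$. We claim that, for every $g\in L_4(\mu)$,
$$A_p|g-g(x)|(x)\to0\quad\text{in }\mu\text{-probability}.\tag{2.14}$$

First let $g$ be a bounded Lipschitz function of finitely many coefficients. In Model B, for $x$ in the support of $\mu$, every $L_2$ ball around $x$ has positive mass, and filtering decreases distances. So the radius of $B(x,p)$ tends to $0$, and (2.14) follows. In Model A, we have $r=r_n\to0$. Otherwise the $h_j$ would be bounded below along a subsequence, and (2.7) would give $H_n\ge c\ell_n\to\infty$. By (2.9) and Lemma 2.1(ii), for each fixed $i$,
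$$\int\mathbf 1_{[x\in\mathcal G]}|x_i-y_i|\,\mathrm d\Gamma_p\le M(2r_n^2\,\mathbf EU_i)^{1/2}\to0.$$
Since $\varepsilon$ is arbitrary in Lemma 2.3, (2.14) follows again.

Such functions $\tilde g$ are dense in $L_4(\mu)$, and
$$A_p|g-g(x)|(x)\le A_p|g-\tilde g|(x)+A_p|\tilde g-\tilde g(x)|(x)+|\tilde g-g|(x).$$
By (2.12) and (i), the integral of the first term over $\mathcal G$ is at most $\|g-\tilde g\|_{L_4(\mu)}$ times a constant that does not depend on $n$ or $\tilde g$. This proves (2.14) in general.

Finally, let $X$ have law $\nu$ with density $q\in L_4(\mu)$. Given $\varepsilon$, choose $\delta>0$ with $\nu\{q<2\delta\}\le\varepsilon$, and take $T=1/(\varepsilon\delta)$. Since $\nu(B(x,p))=pA_pq(x)$, inequality (1.2) shows that, wherever $A_pq(x)\ge\delta$,
$$\mathbf E\{|\eta(X')-\eta(x)|\,|\,X=x\}\le\varepsilon+Tq(x)A_p|\eta-\eta(x)|(x)+TA_p|q-q(x)|(x).$$
By (2.14), the last two terms tend to $0$ in $\nu$-probability, and $\limsup_n\nu\{A_pq<\delta\}\le\varepsilon$. The left side is at most $1$, so $\limsup_n\mathbf E|\eta(X')-\eta(X)|\le2\varepsilon$. By (1.1), (iii) holds. ■

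### 2.4. *Polynomial decay.*

We now assume that, for some $s\ge0$ and some positive constants $c_0,C_0$,
$$c_0j^{-s}\le\sigma_j\le C_0j^{-s}\quad\text{for all }d\text{ and all }j\le d.\tag{2.15}$$
In this subsection, constants may also depend on $s$, $c_0$ and $C_0$. The criterion becomes explicit, and it does not involve $s$.

**COROLLARY 2.1.** *Assume the hypotheses of Theorem 2.2 and (2.15).*

(a) *If the rule is $\mu$-consistent, then $d_n(k_n/n)^{4/d_n}=O(1)$. In particular $d_n\le(4+o(1))\ell_n/\log\ell_n$.*

(b) *If $f$ has bounded variation and $d_n(k_n/n)^{1/d_n}=O(1)$, then the rule is $\mu$-consistent.*

(c) *Suppose that $\chi(h)\asymp h^\kappa$ as $h\to0$, for some $\kappa>0$. Then the rule is $\mu$-consistent if and only if*
$$d_n\Big(\frac{k_n}n\Big)^{\kappa/d_n}=O(1).$$
*This holds when $d_n\le\kappa\ell_n/\log\ell_n$. If instead $(\kappa+\delta)\ell_n/\log\ell_n\le d_n\le\ell_n^b$ for some $\delta,b>0$ and all large $n$, then (2.2) holds with $\lim$ in place of $\limsup$.*

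**Proof** Put $\theta=e^{-\ell/d}$ and $h_*=rd^s$, so that $h_j\asymp h_*(j/d)^s$. Lemma 2.1(iii) and $\sum_{j\le d}\log(d/j)\le d$ give $\ell=d\log_+(1/h_*)+O(d)$. In other words,
$$\theta\asymp\min(1,h_*).\tag{2.16}$$

Suppose that $\chi(h)\le Ch^\kappa$ near $0$ and that $d\theta^\kappa$ is bounded along the sequence. Then $\theta\to0$, so $h_*\asymp\theta$ and $H\le Cd\theta^\kappa$. With Lemma 2.2, this proves (b) and the sufficiency in (c).

Suppose next that $\chi(h)\ge ch^\kappa$ near $0$. By Lemma 2.2, such a bound then holds on every bounded interval. We claim that
$$H(d,\ell)\ge c\min\big(de^{-\kappa\ell/d},\ell\big).\tag{2.17}$$
If $h_*\le1$, the indices $j\ge d/2$ give $H\ge cd\theta^\kappa$. If $h_*>1$, let $j_0<d$ be the number of indices with $rj^s\le1$. For $j\le j_0$ we have $h_j\asymp(j/j_0)^s$, so that
$$\sum_{j\le j_0}I(h_j)\le Cj_0\le C\sum_{j_0/2<j\le j_0}\chi(h_j).$$
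For $j>j_0$, $h_j$ is bounded below and (2.7) applies. Summing gives $\ell\le CH$, which proves (2.17). As $\ell_n\to\infty$, we obtain the necessity in (c). By Lemma 2.2, we also obtain the first assertion of (a).

The function $de^{-\kappa\ell/d}$ increases with $d$. At $d=\kappa'\ell/\log\ell$, it equals $\kappa'\ell^{1-\kappa/\kappa'}/\log\ell$. This gives the statements about $\ell_n/\log\ell_n$, except the last one.

For the last one, put $m_n=\lfloor\ell_n\rfloor$. By (2.17), $H(d_n,m_n)\ge m_n^\gamma$ for some $\gamma>0$ and all large $n$. For each integer $m$, at most $(m+1)^b$ distinct pairs $(d_n,m_n)$ with $n$ large have $m_n=m$. Since $\sum_m(m+1)^be^{-cm^\gamma}<\infty$, the set $E=\bigcup_{n\ge n_0}E(d_n,m_n)$ has mass at most $\varepsilon$ when $n_0$ is large. Theorem 2.1(b) gives $\mathbf P\{X'\notin E\}\to0$ along the whole sequence, and we conclude as in Theorem 2.2. ■

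Some assumption such as (2.15) is needed in (a). Indeed, $\rho_h\le C$ implies $\chi(h)\le C\int\rho_h\log\rho_h\,f\le CI(h)\le Ch^{-4}$. So if $f$ has bounded variation and $\sigma_j=2^{-j}$, then $H\le C\sum_j\min(h_j,h_j^{-4})$ is bounded, whatever $d$.

We now compute $\kappa$. An affine change of $f$ only rescales $h$, so we do not normalize the densities below. We write $Z$ for a standard normal variable.

**Example 1: Gaussian coefficients, $\kappa=4$.** Under $\pi_h$ and given $x$, the variable $y$ is normal with mean $x/(1+h^2)$ and variance $h^2/(1+h^2)$. Its marginal variance is $1-\tau$, where $\tau=h^2/(1+h^2)^2$. Thus
$$I(h)=\tfrac12\log(1+h^{-2})-\tfrac12\tau,\qquad\chi(h)=(1-\tau^2)^{-1/2}-1.$$
In particular $\chi(h)\sim h^4/2$ as $h\to0$. These formulas make Theorem 2.2 explicit throughout Model B, and show that Corollary 2.1(a) cannot be improved.

**Example 2: Uniform coefficients, $\kappa=1$.** Let $f=\mathbf 1_{[0,1]}$. Lemma 2.2 gives $\chi(h)\le Ch$. By dominated convergence,
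$$\rho_h(hz)\to\int_0^\infty\frac{K(z-t)}{\Phi(t)}\,\mathrm dt.$$
The limit is continuous in $z$ and equals $\log2\ne1$ at $z=0$. Fatou's lemma gives $\chi(h)\ge ch$ for small $h$.

**Example 3: Peaked coefficients, $\kappa=\min(1+2\beta,4)$.** Let $f(x)\propto e^{-|x|^\beta}$, with $0<\beta<2$ and $\beta\ne3/2$. This is the model proposed by Mallat [12] for wavelet coefficients. Let $h\le1$ and $v_h=f/f_h-1$.

For $x\ge0$ we have $f\ge f(x)/e$ on $[x-h,x]$. By symmetry, $f_h\ge cf$ everywhere, and $v_h$ is bounded. Put $\Delta_tf(x)=f(x+t)+f(x-t)-2f(x)$ and $D(t)=\int(\Delta_tf)^2/f$. Jensen's inequality, used twice, gives
$$\chi(h)\le\int v_h^2f_h\le C\int\frac{(f-f_h)^2}f\le C\,\mathbf ED(h|Z|).$$
Let $t\le1$. Then $|\Delta_tf(x)|\le Ct^\beta$ for $|x|\le2t$. By Taylor's formula, $|\Delta_tf(x)|$ is at most $Ct^2|x|^{\beta-2}$ for $2t<|x|\le2$, and at most $Ct^2x^2f(|x|-1)$ for $|x|>2$. Hence
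$$D(t)\le C\Big(t^{1+2\beta}+t^4\int_{2t}^2x^{2\beta-4}\,\mathrm dx+t^4\Big)\le Ct^\kappa.$$
For $t>1$, the inequality $|x|^\beta\le\frac32|x\pm t|^\beta+Ct^\beta$ gives $D(t)\le Ce^{Ct^\beta}$. Thus $D(t)\le Ct^\kappa e^{Ct^\beta}$ for all $t>0$. Since $\beta<2$, it follows that $\chi(h)\le Ch^\kappa$.

For $\beta>3/2$, the matching lower bound is Lemma 2.2. For $\beta<3/2$, expanding $f$ at the origin gives
$$h^{-\beta}v_h(hz)\to\mathbf E|z+Z|^\beta-|z|^\beta.$$
We also have $|v_h(hz)|\le Ch^\beta(1+|z|^\beta)$. This follows from $|f(x)-f(0)|\le C|x|^\beta$ when $|hz|\le1$, and from the boundedness of $v_h$ otherwise. By dominated convergence,
$$h^{-\beta}(\rho_h(hz)-1)\to\mathbf E|z+\sqrt2Z|^\beta-\mathbf E|z+Z|^\beta.$$
The limit is continuous and nonzero at $z=0$, so Fatou's lemma gives $\chi(h)\ge ch^{1+2\beta}$ for small $h$.

Laplace coefficients thus have $\kappa=3$. Below $\beta=3/2$, the more peaked the coefficients are, the fewer of them the rule can afford.

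## 3. Applications.

Throughout this section, $d_n$, $k_n$ and $n/k_n$ tend to infinity.

### 3.1. *Diffusions in the Haar basis.*

Let $\mu$ be the law of Brownian motion on $[0,1]$, and use the Haar basis in its natural order. This is also an order of decreasing energy, since the scaling coefficient has variance $1/3$ and the coefficients of level $l$ have variance $4^{-l}/12$. The coefficients are dependent, and we are in Model B.

Let us check (2.15) with $s=1$. By the min-max principle, $\sigma_j^2$ is at most the $j$-th eigenvalue $\pi^{-2}(j-1/2)^{-2}$ of the covariance operator. Conversely, any $g$ in the span of the first $j$ Haar functions is a step function on a regular grid of mesh $\delta\ge1/(2j)$. Its primitive is affine on each cell, so
$$\operatorname{Var}\int_0^1g(t)X(t)\,\mathrm dt=\int_0^1\Big(\int_t^1g\Big)^2\mathrm dt\ge\frac{\delta^2}{12}\|g\|_2^2.$$
By the min-max principle again, $\sigma_j^2\ge1/(48j^2)$.

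The $k$-NN rule on $d$ Haar coefficients of Brownian motion is therefore consistent for all labels if and only if $d(k/n)^{4/d}=O(1)$. By Theorem 2.2(iii), this condition also ensures consistency when each class is a diffusion started at $0$, with unit volatility and a bounded measurable drift. Indeed, the Girsanov densities then have moments of all orders.

### 3.2. *Ranking by empirical energy.*

In [3], the order of the basis is estimated from the training sample. Consider Model A with $m_j=0$ and $\sum_j\sigma_j^2<\infty$. Index the basis so that $\sigma_1\ge\sigma_2\ge\cdots$, this order being unknown to the statistician. Let $\hat e_j$ be the empirical mean of the squared $j$-th coefficient. Keep the $d_n$ functions with largest $\hat e_j$, among any deterministic set of candidates containing the first $d_n$.

Put $\Delta_n=\sigma_{d_n}^2-\sigma_{d_n+1}^2$. By Chebyshev's inequality,
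$$\mathbf P\big\{|\hat e_j-\sigma_j^2|\ge\Delta_n/2\text{ for some }j\big\}\le\frac{4\operatorname{Var}(\xi_1^2)\sum_j\sigma_j^4}{n\Delta_n^2}.$$
If $\sqrt n\,\Delta_n\to\infty$, the selected set is $\{1,\ldots,d_n\}$ with probability tending to one. The conclusions of Theorem 2.2 and Corollary 2.1 for $X\sim\mu$ then carry over to the data-driven rule. For $\sigma_j=j^{-s}$ with $s>1/2$, this covers all $d_n=o(n^{1/(4s+2)})$, a range that extends far beyond the threshold.

### 3.3. *Learning a ball.*

The set $E$ in (2.2) combines infinitely many dimensions, and we claim no regularity for it. If the label may depend on $d$, the same threshold appears for a very simple label.

**COROLLARY 3.1.** *Let the coefficients be i.i.d. standard normal, and let $Y=\mathbf 1_{[\|X^{(d)}\|^2\le d]}$ with $d=d_n$. Then $\mathbf EL_n\to0$ if $d(k/n)^{4/d}\to0$, and $\mathbf EL_n\to1/2$ if $d(k/n)^{4/d}\to\infty$.*

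**Proof** In the second case, $H\to\infty$ by (2.17). By Example 1, $\{R>1\}$ is a centered ball. Its mass tends to $0$, so it is eventually contained in the ball $\{\|x\|^2\le d\}$, whose mass tends to $1/2$. By Theorem 2.1(b), the rule decides $1$ with probability tending to one.

In the first case, all the $h_j$ equal some $h$, and $dh^4\to0$ by (2.16). Under $\Pi$, the variable $\|y\|^2-\|x\|^2$ has mean $-d\tau=o(\sqrt d)$ and variance $O(dh^2)$. For fixed $\delta>0$, it therefore exceeds $\delta\sqrt d$ in absolute value with probability $O(h^2)=o(d^{-1/2})$. Since $N\le d+1$, inequalities (2.8) and (1.2) show that
$$\big(\|X'^{(d)}\|^2-\|X^{(d)}\|^2\big)/\sqrt d\to0\quad\text{in probability}.$$
As $(\|X^{(d)}\|^2-d)/\sqrt d$ has a continuous limit law, $X$ and $X'$ have the same label with probability tending to one. The probability of error is at most twice the probability that these labels differ. ■

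The nearest neighbor rule thus needs $n/k$ as large as $d^{(1/4+o(1))d}$ to learn this single ball, which is more than exponential in the dimension.

## References.

[1] C. Abraham, G. Biau, and B. Cadre. On the kernel rule for function classification. *Annals of the Institute of Statistical Mathematics*, 58:619–633, 2006.

[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *The Annals of Mathematical Statistics*, 31:1015–1027, 1960.

[3] A. Berlinet, G. Biau, and L. Rouvière. Functional supervised classification with wavelets. *Annales de l'ISUP*, 52:61–80, 2008.

[4] G. Biau, F. Bunea, and M. H. Wegkamp. Functional classification in Hilbert spaces. *IEEE Transactions on Information Theory*, 51:2163–2172, 2005.

[5] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 10:340–355, 2006.

[6] A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, 48:1590–1615, 2002.

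[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer-Verlag, New York, 1996.

[8] C. G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308, 1968.

[9] S. Gadat, S. Gerchinovitz, and C. Marteau. Optimal functional supervised classification with separation condition. *Bernoulli*, 26:1797–1831, 2020.

[10] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. Preprint, arXiv:2610.41896, 2026.

[11] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

[12] S. Mallat. A theory for multiresolution signal decomposition: The wavelet representation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 11:674–693, 1989.

[13] C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability*, 15:726–751, 1983.

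[14] V. Pestov. Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality? *Computers and Mathematics with Applications*, 65:1427–1437, 2013.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56:2307–2359, 2010.

[16] D. Preiss. Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, 22:181–193, 1981.

[17] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11:2487–2531, 2010.

[18] C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645, 1977.

[19] J. Tišer. Differentiation theorem for Gaussian measures on Hilbert space. *Transactions of the American Mathematical Society*, 308:655–666, 1988.

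[20] The Lebesgue differentiation theorem in infinite dimensions. Preprint, arXiv:2612.15441, 2026.
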